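# Limits of the Color-Flavor Transformation: Compact Color Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The color-flavor transformation replaces a Haar integral over U(N) by an integral over auxiliary fields whose number does not depend on N. We ask how many fields are needed for an arbitrary closed subgroup K of U(N). The fields may couple linearly to any polynomials in the variables on either side of the link, and may carry any formal weight. For n ≥ 3 supersymmetric flavors, the minimum is determined for every K to within a factor of 60. For a fixed number of fermionic flavors, it stays bounded along a family of groups if and only if the groups contain products of symmetric groups permuting an orthonormal basis in boundedly many natural orbits. If K is primitive, tensor-indecomposable and not of classical or alternating type, and N is large, two fermionic flavors already require of order N fields. We also characterize the irreducible compact groups whose characteristic polynomial has a polynomially bounded second moment. The fermionic results use the classification of finite simple groups.

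## I. Introduction

Field theories of disordered systems are useful because a large random matrix can be traded for a small collective field. For unitary disorder this is done by Zirnbauer's color-flavor transformation [1]. With n retarded and n advanced supersymmetric flavors, it replaces the N² coordinates of U(N) by 4n² complex fields.

Reference [1] treats the unitary and symplectic groups, proposes the fermionic version as a tool for lattice gauge theory, and reports a difficulty with SU(N). Versions for SU(N), with additional baryon terms, were found later [2,3]. The orthogonal group and the range of N in which the original integrals are valid are discussed in [4]. All of these concern a classical group in its defining representation. They leave open whether some other choice of fields would work for adjoint or spinor matter, or for a finite group.

The present paper answers this question for all closed subgroups K ⊂ U(N), within a wide class of transformations. There are three main results.

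1. For n ≥ 3 supersymmetric flavors, the least number of fields is given up to a factor of 60 by the formula (5). Only classical factors of K that act in their vector representation save more than a constant factor.
2. For primitive, tensor-indecomposable groups of large degree, other than those of classical or alternating type, n ≥ 2 fermionic flavors need at least cnN fields. This is the order of the trivial decoupling, which has one field per variable.
3. For fermionic flavors and arbitrary K, the number of fields is bounded precisely when the colors fall into boundedly many exchangeable classes.

The fermionic problem is the harder one, because a Grassmann algebra has no orbit dimensions to count. We use instead the moments of the characteristic polynomial. These are known for the classical groups [5] and for G₂ [6]. Here they must be bounded from below for every compact group.

The closest results that I know of are the following. Guralnick and Tiep [7] classified the groups whose low trace moments equal the classical ones. Howe [8] classified the irreducible representations of connected groups with multiplicity-free exterior algebra. Babai and Pyber [9] and Falque and Thiéry [10] studied permutation groups with few orbits on subsets. Our hypothesis allows polynomial growth of any degree, and our groups need be neither connected nor permutation groups.

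Several tools are borrowed. The dimension count of Sec. II is in the tradition of [11,12], and the reduction to almost simple groups follows Aschbacher's scheme as used in [7]. The two commutator arguments in the Appendix adapt Frobenius' proof of Jordan's theorem and Bochert's construction of three-cycles.

Section II defines the transformations and treats supersymmetric flavors. Section III treats fermionic flavors. Section IV gives an explicit transformation for monomial matrices and shows that it is optimal for large N. A summary is given in Sec. V, and the longest proof is in the Appendix.

## II. Supersymmetric Flavors

Throughout, K is a closed subgroup of U(N) acting on $V=\mathbb C^N$, with identity component $K^0$ and normalized Haar measure $dU$. The compact symplectic group in m dimensions is Sp(m). The symmetric and alternating groups are $\mathfrak S_m$ and $\mathfrak A_m$. The letter c denotes a positive absolute constant, not always the same one.

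### A. Decouplings and singlets

The object to be transformed is the link integral

$$
I_K=\int_K dU\,\exp\left(\bar\psi^i_{+a}U^{ij}\psi^j_{+a}+\bar\psi^j_{-b}\bar U^{ij}\psi^i_{-b}\right). \tag{1}
$$

In the *supersymmetric* case each of the flavor indices a, b takes n bosonic and n fermionic values. In the *fermionic* case only the fermionic values are kept. Write $\xi=(\bar\psi_+,\psi_-)$ and $\eta=(\psi_+,\bar\psi_-)$ for the variables on the two sides of the link.

A *decoupling with d fields* is an identity of formal power series

$$
I_K=\Big\langle \exp\sum_{\mu=1}^d\big(Z_\mu O_\mu(\xi)+\tilde Z_\mu\tilde O_\mu(\eta)\big)\Big\rangle . \tag{2}
$$

Here $O_\mu,\tilde O_\mu$ are polynomials of definite parity without constant term, and each field has the parity of its polynomial. The bracket is any linear functional on polynomials in $Z,\tilde Z$.

In [1] the $O_\mu$ are the mesons $\bar\psi^i_{+a}\psi^i_{-b}$, and the bracket is an integral over Efetov's σ-model space. We do not require the $O_\mu$ to be quadratic or K-invariant, nor the bracket to be positive. This freedom strengthens the lower bounds.

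Let $D_n(K)$ and $d_n(K)$ be the least d in the supersymmetric and fermionic cases. Setting variables to zero shows that $d_n\le D_n$, that both are nondecreasing in n, and that neither increases when V is replaced by an invariant subspace.

Call a K-invariant polynomial in ξ a *singlet*. We have the following criterion.

*In any decoupling, the algebra generated by the $O_\mu$ contains all singlets. Conversely, d polynomials of definite degree and parity with this property give a decoupling with d fields.*

At $U=1$ the integrand of (1) is $\sum_I\epsilon_I\xi^I\eta^I$, summed over monomials, with all $\epsilon_I\neq0$. Hence

$$
I_K=\sum_I\epsilon_I\,(P\xi^I)\,\eta^I , \tag{3}
$$

where P is the projector on singlets. Comparing coefficients of $\eta^I$ with (2) proves the first assertion. For the converse, observe that $I_K$ is also invariant in η, which transforms by the conjugate representation. Let $\tilde O_\mu$ be $O_\mu$ with conjugated coefficients. Each homogeneous part of $I_K$ is then a finite combination of products $O^\alpha\tilde O^\beta$ of that degree, and its coefficients prescribe the moments $\langle Z^\alpha\tilde Z^\beta\rangle$. (q.e.d.)

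In particular, homogeneous generators for the singlets of any subgroup of K give a decoupling for K. In the fermionic case only finitely many moments matter, so the bracket can be realized as a Gaussian Berezin integral with a polynomial weight.

### B. The unitary group

Taking the terms of degree two in the criterion, we see that every quadratic singlet is a linear combination of the quadratic parts of the $O_\mu$, plus a quadratic polynomial in their linear parts.

The $4n^2$ mesons are singlets for every K. If $d<4n^2$, some nonzero combination of them is therefore a polynomial in d linear forms. The first derivatives of such a combination span a space of dimension at least 2N. Thus $D_n(K)\ge\min(4n^2,2N)$.

For U(N) the mesons generate all singlets, by the first fundamental theorem for commuting and anticommuting variables [13]. Hence $D_n(\mathrm U(N))=4n^2$ for $N\ge2n^2$, and in this range no field can be spared in the transformation of [1].

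Each summand in an orthogonal decomposition of V into irreducibles supplies its own quadratic singlet. The same observation therefore gives

$$
\#\{\text{irreducible summands of }V\}\le d_1+\tfrac12d_1(d_1+1)\le2d_1^2 . \tag{4}
$$

### C. Arbitrary color group

Let S be a connected simple normal subgroup of $K^0$. Call S a *vector factor* if:

- all nontrivial irreducible summands of V under S are equivalent to one representation E, of dimension $m_S$, or to its dual;
- S acts on E as $\mathrm{SU}(m_S)$, $\mathrm{SO}(m_S)$ or $\mathrm{Sp}(m_S)$;
- the number $r_S$ of these summands is less than $m_S$.

The sum of the nontrivial summands is the *support* of S. Distinct vector factors have orthogonal supports, since a summand $E\otimes E'$ would give $r_S\ge m_{S'}>r_{S'}\ge m_S$. Let $N_0$ be the dimension of the subspace fixed by all vector factors, and put

$$
T_n(K)=nN_0+\sum_S nr_S\min(nr_S,m_S),\qquad \rho(K)=N_0+\sum_Sr_S .
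$$

Our first main result is the following.

*For every closed $K\subset\mathrm U(N)$ and every $n\ge3$,*

$$
\tfrac13\,T_n(K)\le D_n(K)\le20\,T_n(K). \tag{5}
$$

*The upper bound holds for all $n\ge1$.*

We begin with the upper bound. On the fixed subspace we use all $4nN_0$ variables as operators $O_\mu$. On the support of a vector factor we may use all $4nrm$ variables. Alternatively, we use the subgroup $\mathrm U(l)\subset S$ with $l=\lfloor m/2\rfloor$. Under it, E is the sum of a vector, a covector and at most one scalar. The variables form $4nr$ vectors, $4nr$ covectors and at most $4nr$ scalars, so $16n^2r^2+4nr\le20n^2r^2$ generators suffice. We take the better choice for each factor.

For the lower bound, set the fermionic variables to zero. The remaining singlets are the invariant polynomials on $V^n$, viewed as a real vector space. Their transcendence degree is the codimension of a generic orbit. Hence

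$$
D_n(K)\ge\text{codimension of a generic }K^0\text{-orbit in }V^n . \tag{6}
$$

Let L be the product of the vector factors. The orbits of U(m) on p-tuples of vectors have codimension at least $p^2$ for $p\le m$, and at least $2pm-m^2\ge pm$ for $p\ge m$. So the orbits of L have codimension at least

$$
2nN_0+\sum_Snr_S\min(nr_S,m_S). \tag{7}
$$

It remains to bound the dimension of the ideal $\mathfrak k'$ complementary to Lie(L) in Lie(K). On the supports of the vector factors, $\mathfrak k'$ acts through a commutant of dimension at most $\sum r_S^2$. The kernel $\mathfrak k''$ of this action is faithful on the fixed subspace. We claim that $\dim\mathfrak k''\le5N_0$.

We use the list of irreducible representations of simple Lie algebras that are smaller than the adjoint [11]. It shows that a nontrivial irreducible representation of dimension less than $\frac13\dim S$ has as its image the full group SU, SO or Sp. (The largest ratio for other images is 78/27, for $E_6$.)

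It follows that a simple factor which is not a vector factor has dimension at most three times that of its support. This is clear if it has a summand with nonclassical image, or if $r\ge m$. The only other possibility is two classical summands that are neither equivalent nor dual. This occurs for su(2), sp(4), su(4) and so(8), where the support has dimension at least 5, 9, 10 and 16, respectively.

Now decompose the fixed subspace into irreducibles under $\mathfrak k''$. The center of $\mathfrak k''$ has dimension at most $N_0$. Each summand is a tensor product of nontrivial representations of simple ideals, of dimensions $a_1\ge\dots\ge a_k\ge2$. Call the first ideal *leading* in that summand. For $k\geq2$,

$$
\sum_{i\ge2}a_i^2\le(k-1)a_1a_2\le a_1\cdots a_k .
$$

Thus the ideals that act somewhere without leading have total dimension at most $N_0$. The other simple ideals have mutually orthogonal supports, and hence total dimension at most $3N_0$. This proves the claim.

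Subtracting $5N_0+\sum r_S^2$ from (7) gives

$$
D_n\ge(2n-5)N_0+\Big(1-\frac1n\Big)\sum_Snr_S\min(nr_S,m_S)\ge\tfrac13T_n
$$

for $n\ge3$. (q.e.d.)

For one or two flavors the Appendix supplies a weaker lower bound. *For every K and every $n\ge1$,*

$$
c\,\rho(K)^{1/21}\le D_n(K)\le20\,n^2\rho(K)^2 . \tag{8}
$$

The upper bound here follows from (5). So, for any fixed n, a family of groups has supersymmetric decouplings of bounded size exactly when ρ is bounded.

## III. Fermionic Flavors

### A. Moments of the characteristic polynomial

The fermionic polynomials in ξ form the exterior algebra of $V^n\oplus\bar V^n$. The dimension of the space of singlets is therefore

$$
M_n(K)=M_n(K,V)=\int_KdU\,|\mathrm{Det}(1+U)|^{2n}.
$$

A product of more than $2nN$ of the $O_\mu$ vanishes. The criterion of Sec. II A thus yields

$$
M_n(K)\le\binom{2nN+d_n}{d_n}\le(2nN+1)^{d_n}. \tag{9}
$$

For a closed subgroup H and a further representation W, we have

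$$
\begin{aligned}
&M_n(K)\le M_n(H)\le[K:H]\,M_n(K),\\
&M_n(K,V)\le M_n(K,V\oplus W)\le4^{n\dim W}M_n(K,V),\\
&M_n(K)\le(nN+1)\,M_n(\mathrm U(1)K).
\end{aligned}\tag{10}
$$

In the first two lines, the left inequalities are inclusions of spaces of singlets, and the right ones are read off from the integral. The last line is the Cauchy–Schwarz inequality for the coefficients of $z\mapsto\mathrm{Det}(1+zU)^n$.

Note that $M_1=\dim\mathrm{End}_K(\Lambda V)$ is at least the number of irreducible summands of ΛV. Suppose that K permutes b orthogonal subspaces of dimension a which span V, or that $K\subset\mathrm U(a)\otimes\mathrm U(b)$. Then

$$
M_1(K)\ge\binom{a+b}{a}. \tag{11}
$$

In the first case, each multiset of b degrees between 0 and a defines a nonzero invariant summand of ΛV. In the second, the skew Cauchy formula [8] gives one summand for each Young diagram in an $a\times b$ rectangle.

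### B. Primitive groups

An irreducible group is *primitive* if it permutes no nontrivial orthogonal decomposition of V. It is *tensor-indecomposable* if it lies in no conjugate of $\mathrm U(a)\otimes\mathrm U(b)$ with $a,b>1$.

The *standard* groups in dimension N are, up to conjugacy, SU(N), SO(N), Sp(N), and $\mathfrak A_{N+1}$ acting on the vectors in $\mathbb C^{N+1}$ with coordinate sum zero. Our second main result is the following.

*Let N exceed an absolute constant. Let K be irreducible, primitive and tensor-indecomposable, with no standard normal subgroup. Then $M_1(K)\ge e^{c\sqrt N}$, and for every $n\ge2$*

$$
M_n(K)\ge e^{cnN},\qquad cnN\le d_n(K)\le2nN . \tag{12}
$$

This covers, for example, the adjoint, two-index and spinor irreducible representations of simple groups of large rank.

It suffices to prove the bounds on $M_1$ and $M_2$. Indeed, Hölder's inequality gives $M_n\ge M_2^{n/2}$. If $d_n=\delta nN$, then (9) gives

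$$
\ln M_n\le nN\,\delta\ln\frac{e(2+\delta)}{\delta},
$$

which bounds δ from below. The upper bound in (12) comes from using all the variables as operators. Since $M_2\ge M_1^2$, we are also done whenever $M_1\ge e^{cN}$.

Put $G=\mathrm U(1)K$. Standard groups are perfect, so G has no standard normal subgroup either. By primitivity, V is isotypic under any closed normal subgroup of G. By tensor-indecomposability, such a subgroup is then scalar or irreducible. We distinguish two cases.

**(i) $G^0$ is not scalar.** Then $G^0=\mathrm U(1)S$ with S semisimple and irreducible. The group G permutes the k simple factors of S transitively, because the product over one orbit is already irreducible. Hence $N=a^k$ for some $a\geq2$. By Schur's lemma, $G/G^0$ embeds in the outer automorphism group of Lie(S), which has order at most $6^kk!=e^{O(\ln^2N)}$. In view of (10), it is enough to bound the moments of S.

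A weight of V pairs with a coroot to at most $N-1$, and a weight of ΛV to at most $N(N-1)$. By Weyl's dimension formula, each irreducible summand of ΛV has dimension at most $N^{\dim S}$. Thus

$$
M_1(S)\ge2^NN^{-\dim S}.
$$

This settles the case $\dim S\le N^{3/4}$, which includes all $k\ge3$. If $k=2$, then $S\subset\mathrm U(a)\otimes\mathrm U(a)$, a group treated below.

If $k=1$ and $\dim S>N^{3/4}$, then S is locally SU(m), SO(m) or Sp(m), with m large and $N<m^{8/3}$. Write weights in the usual ℓ coordinates, where $\ell=m$ or $\lfloor m/2\rfloor$. No weight can have a Weyl orbit of size $\binom\ell3$ or more. This excludes spinor weights. It also forces all but two coordinates of the highest weight λ to vanish, after a common shift in the case of SU(m).

If $\sum|\lambda_i|\ge3$, root strings allow us to move one unit at a time from a coordinate of modulus at least two to a zero coordinate. We would reach a weight with exactly three nonzero coordinates, whose orbit is too large. If $\sum|\lambda_i|=1$, then S is standard. Hence $\sum|\lambda_i|=2$.

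Up to duality and the addition of one trivial summand, every remaining case is therefore a restriction of one of

$$
\mathrm U(m)\ \text{ on }\ \mathrm{Sym}^2E,\ \ \Lambda^2E,\ \ E\otimes\bar E;
\qquad \mathrm U(m)\times\mathrm U(m)\ \text{ on }\ E\otimes E' ,
$$

where $E,E'\cong\mathbb C^m$ and $m^2\ge N$. By (10) it suffices to treat these four.

Each has a weight basis indexed by pairs $(i,j)$ such that the raising operators decrease $i+j$. Take all basis vectors with $i+j\le m$, together with any subset of those with $i+j=m+1$. Their wedge product is a highest-weight vector of the exterior algebra. These products are linearly independent, so $M_1\ge2^{\lfloor m/2\rfloor}$.

For $M_2$ we use Weyl's integration formula. Let F be the squared Vandermonde modulus times $|\mathrm{Det}(1+U)|^4$. Let $\mathbb E$ refer to independent eigenvalues $z_i=e^{i\theta_i}$ with density $1+\cos\theta\le2$ relative to the uniform law. For U(m), Jensen's inequality gives

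$$
M_2\ge\frac{\mathbb EF}{2^mm!}\ge\frac{\exp\mathbb E\ln F}{2^mm!}.
$$

For the product group there are two Vandermonde factors, and the denominator is squared. Since $\mathbb Ez_i=\frac12$ and $\mathbb Ez_i^p=0$ for $p\ge2$, the logarithmic series gives, for $i\ne j$,

$$
\mathbb E\ln|z_i-z_j|=-\tfrac14,\qquad
\mathbb E\ln|1+z_iz_j|=\mathbb E\ln|1+z_i\bar z_j|=\tfrac14,\qquad
\mathbb E\ln|1+z_i^2|=0 .
$$

In all four cases $\mathbb E\ln F\ge m(m-1)/4$. Hence $\ln M_2\ge m^2/4-O(m\ln m)$, as required.

**(ii) $\bar G=G/\mathrm U(1)$ is finite.** By (10), $M_1(G)\ge4^N/((N+1)|\bar G|)$. It suffices to show that $\ln|\bar G|=o(N)$.

Let $\bar A$ be a minimal normal subgroup of $\bar G$. Its preimage A is irreducible. By Schur's lemma, the centralizer of $\bar A$ embeds in $\mathrm{Hom}(\bar A,\mathrm U(1))$. Therefore $|\bar G|\le|\bar A|\,|\mathrm{Aut}\,\bar A|$. We also use the bound $|\mathrm{Aut}\,B|\le|B|^{\log_2|B|}$, valid for any finite group B.

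If $\bar A$ is abelian, every nonscalar element of A is conjugate to a different scalar multiple of itself, and so has trace zero. Representatives of $\bar A$ are then mutually orthogonal matrices. Thus $|\bar A|\le N^2$, and $\ln|\bar G|=O(\ln^2N)$.

Otherwise $\bar A=\Gamma^k$ with Γ nonabelian simple. Then V is a tensor product of k nontrivial irreducible projective representations of Γ, so $k\le\log_2N$. The degree a of such a representation obeys two known bounds.

- If Γ is not alternating, then $\ln|\Gamma|=O(\ln^2a)$. This follows from the classification of finite simple groups and the bounds of Landazuri and Seitz [14].
- If $\Gamma=\mathfrak A_m$ with m large, then either the representation is the standard one, of degree $m-1$, or $a\ge m^2/5$ [15].

In the alternating case with $k\ge2$, some factor has degree at most $\sqrt N$. With $k=1$, the standard representation is excluded by hypothesis, since $[A,A]$ would be a standard normal subgroup. Either way $m=O(\sqrt N)$. In all cases $|\mathrm{Aut}\,\bar A|=|\mathrm{Aut}\,\Gamma|^kk!$ gives $\ln|\bar G|=O(\sqrt N\ln^2N)$. (q.e.d.)

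The bound (12) also rules out approximate transformations. By (3), the coefficient matrix of $I_K$ is, up to signs, an orthogonal projector of rank $M_n$. Any expression of the form (2) has rank at most $\binom{2nN+d}{d}$. Its relative squared Hilbert–Schmidt error is therefore at least $1-\binom{2nN+d}{d}/M_n$. Under the hypotheses of (12), and for $d\le cnN$ with c small, this is exponentially close to one.

### C. Exchangeable colors

Consider a subgroup $\mathfrak S_{m_1}\times\dots\times\mathfrak S_{m_k}$ of K that permutes an orthonormal basis of V. We require each orbit to be *natural*, that is, a copy of the action of one factor $\mathfrak S_{m_i}$ on $m_i$ letters. Let $\nu(K)$ be the least possible number of orbits. Factors $\mathfrak S_1$ are allowed, so $\nu(K)\le N$. Our third main result is the following.

*For every closed $K\subset\mathrm U(N)$ and every $n\ge1$,*

$$
c\,\nu(K)^{1/21}\le d_n(K)\le4^{n\nu(K)}-1 . \tag{13}
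$$

Neither side involves N. So a fermionic transformation of bounded size exists exactly when the colors fall into boundedly many exchangeable classes. If one exists for a single flavor, then one exists for every fixed number of flavors.

The lower bound is proved in the Appendix. For the upper bound, take a factor $\mathfrak S_m$ with p orbits. It permutes m rows $\xi^i$, each of $2np$ variables. Its singlets are spanned by the sums $\sum A_1(\xi^{i_1})\cdots A_h(\xi^{i_h})$ over distinct indices, where the $A_j$ are nonconstant monomials. Such a sum differs from a product of power sums $\sum_iA(\xi^i)$ by sums of the same kind with fewer indices. By induction, the $4^{np}-1$ power sums generate the singlets. Adding over the factors gives the upper bound.

The Appendix also proves a statement about characteristic polynomials alone.

*There is an absolute constant $t_0$ such that, for every integer $t\ge t_0$ and every irreducible closed $K\subset\mathrm U(N)$,*

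$$
\int_KdU\,|\mathrm{Det}(1+U)|^2\le N^t\quad\Longrightarrow\quad\nu(K)\le t^{21}. \tag{14}
$$

Conversely, (9) and (13) give $M_n\le(2nN+1)^{4^{n\nu}}$. For a family of irreducible groups, three properties are therefore equivalent: polynomial growth of the second moment, polynomial growth of each moment, and boundedness of ν.

## IV. Ensemble of Monomial Matrices

A comparison of (8) with (13) shows that some groups have a small fermionic transformation but no small supersymmetric one. The basic example is the group $K=\mathrm U(1)\wr\mathfrak S_N$ of permutation matrices with arbitrary phases. It has $\nu=1$ and $\rho=N$.

Its fermionic transformation can be written down. For one color, the phase average of the exponential in (1) is $1+\sum_A\xi_A\eta_A$. Here $\xi_A$ runs through the nonconstant monomials with equally many factors $\bar\psi_+$ and $\psi_-$, and $\eta_A$ is the matching monomial with its sign. There are $q-1$ of these, where $q=\binom{2n}{n}$. Averaging over permutations gives

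$$
I_K=\int_{\mathbb C^{q-1}}d\mu(Z)\prod_{i=1}^N\Big(1+\sum_AZ_A\xi^i_A\Big)\Big(1+\sum_A\bar Z_A\eta^i_A\Big), \tag{15}
$$

where $d\mu$ is the probability measure with density proportional to $(1+|Z|^2)^{-N-q}$.

Indeed, both sides are the same matrix element of the symmetrizer on $(\mathbb C^q)^{\otimes N}$. On the right we have its familiar coherent-state resolution [16], which follows from Schur's lemma for U(q). The $\xi_A$ span a nilpotent commutative algebra, so taking the logarithm of each factor brings (15) to the form (2), with $q-1$ fields.

This number grows exponentially with n, whereas U(N) needs at most $n^2$ fermionic fields. The growth cannot be avoided by any family with unbounded ρ.

*For every $n\ge2$ there is a constant $B_n$ such that, for all N and all closed $K\subset\mathrm U(N)$,*

$$
\rho(K)>B_n\quad\Longrightarrow\quad d_n(K)\ge\binom{2n}{n}-1 . \tag{16}
$$

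The proof is in the Appendix. In particular, (15) has the least possible number of fields when $N>B_n$. Together with (8), this gives a gap for every family of groups: the supremum of $d_n$ over the family is either $O(n^2)$, or at least $\binom{2n}{n}-1$ for all n.

## V. Summary and Outlook

We have determined which compact color groups admit a transformation of the form (2) with a bounded number of fields. In the supersymmetric case the condition is that ρ be bounded, so that V consists of boundedly many classical vectors and scalars. In the fermionic case symmetric groups may take the place of the classical ones, at a cost exponential in the number of flavors, and there are no further possibilities. For the groups covered by (12), with at least two flavors, even an approximate transformation saves no more than a constant factor.

These statements have some limits. They concern the whole link integral and fields that enter the exponent linearly, so a particular observable may still have a smaller representation. The general supersymmetric upper bounds are identities of formal power series, and no convergent integral is asserted for them. The exponent 1/21 has not been optimized. It remains open whether a lower bound of order $T_n$ holds for $n=1,2$, and whether the results outside (5) and Sec. II B can be proved without the classification of finite simple groups.

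## Appendix

We prove (14), (16), and the lower bounds in (8) and (13). Let t be an integer, at least as large as a sufficiently large absolute constant $t_0$. We make the following assumption.

**(H)** *V is an orthogonal sum of at most $t^2$ irreducible subspaces W, and $M_1(K,W)\le w^t$ whenever $w=\dim W>t^8$.*

This is implied by the hypothesis of (14). By (4) and (9), it also holds whenever $t\ge2d_1(K)$. Let $V_0$ be the sum of the W with $w\le t^8$, so that $\dim V_0\le t^{10}$.

### 1. Decomposition into pieces

We claim that each remaining W is an orthogonal sum of at most $4t$ *pieces*. A piece $V_j$ is invariant under a closed subgroup $H_j$ of index at most $8t$ in K. It has a *degree* $m_j\ge w/(16t^2)$ and a *width* $f_j\le4t$, and it is of one of two kinds.

- A *block piece* is an orthogonal sum of $m_j$ subspaces of dimension $f_j$. They are permuted through a surjection $\pi_j:H_j\to\mathfrak A_{m_j}$.
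- A *tensor piece* is $E_j\otimes F_j$ with $\dim F_j=f_j$. The group $H_j$ acts within $S_j\otimes\mathrm U(F_j)$, where $S_j$ is standard on $E_j$, and the induced map $\pi_j$ to $S_j$ modulo its center is onto. The degree is $\dim E_j$ for classical $S_j$, and $\dim E_j+1$ for alternating $S_j$.

We call a piece *classical* or *alternating* according to the image of $\pi_j$, which is a simple group.

The proof uses the implication

$$
ab\ge\frac{w}{4t},\quad\binom{a+b}{a}\le w^{t+1}\quad\Longrightarrow\quad\min(a,b)\le4t . \tag{A1}
$$

Indeed, if both a and b exceed $4t$, then $w>t^8$ gives

$$
\binom{a+b}{a}\ge\Big(\frac{a+b}{4t}\Big)^{4t}\ge\Big(\frac{\sqrt w}{4t^{3/2}}\Big)^{4t}\ge\frac{w^{5t/4}}{256^t}>w^{t+1}.
$$

Write W as the representation induced from a primitive irreducible representation $W_1$ of a closed subgroup $K_1$ of finite index. For $K_1\subset Q\subset K$, let $W_Q$ be the sum of the Q-translates of $W_1$. By (11) and (A1), either $[K:Q]\le4t$ or $\dim W_Q\le4t$. By (10),

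$$
[K:Q]\le4t\quad\Longrightarrow\quad M_1(Q,W_Q)\le4t\,w^t\le w^{t+1}. \tag{A2}
$$

Suppose first that $[K:K_1]>4t$. Choose Q minimal among the intermediate subgroups of index at most $4t$. Let R be a maximal proper subgroup of Q containing $K_1$. Then $\dim W_R\le4t$, and Q permutes the $m=[Q:R]\ge w/(16t^2)$ translates of $W_R$ primitively.

Each orbit of Q on subsets of these blocks gives its own invariant summand of $\Lambda W_Q$, spanned by the top exterior powers of the corresponding sums of blocks. By (A2), the permutation group has order at least $2^m/w^{t+1}$. A primitive group of degree m that does not contain $\mathfrak A_m$ has order less than $50\,m^{\sqrt m}$ [17]. Since $m\ge w^{3/4}/16$ and $t<w^{1/8}$, our group contains $\mathfrak A_m$. The preimage of $\mathfrak A_m$ has index at most two in Q. Thus the K-translates of $W_Q$ are block pieces.

Suppose next that $[K:K_1]\le4t$. Among the factorizations $W_1=E\otimes F$ preserved by $K_1$ with $1\le\dim F\le4t$, choose one with $\dim F$ largest. Then $\dim E\ge w/(16t^2)$. Let $G_E$ consist of the $g\in\mathrm U(E)$ for which some $g\otimes h$ lies in the image of $K_1$. This is a closed group containing the scalars. It is irreducible and primitive because $K_1$ is.

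It is also tensor-indecomposable. Otherwise it preserves $E=E'\otimes E''$ with $\dim E'\ge\dim E''\ge2$, and then $\dim E'>4t$. By (11), (A1) and (A2), we would have $\dim(E''\otimes F)\le4t$, contrary to the choice of F.

The space $\Lambda(E\otimes F)$ contains $\bigoplus_k\Lambda^kE\otimes\mathrm{Sym}^kF$. The scalars in $G_E$ separate the degrees, so

$$
M_1(G_E,E)=\sum_k\dim\mathrm{End}_{G_E}(\Lambda^kE)\le M_1(K_1,W_1)\le w^{t+1}<e^{c\sqrt{\dim E}} .
$$

By Sec. III B, $G_E$ has a standard normal subgroup S. In large dimension, S has at most two outer automorphism classes, so $\mathrm U(1)S$ has index at most two in $G_E$. Thus the K-translates of $W_1$ are tensor pieces. The claim is proved.

Summing over all pieces of all the W, we have

$$
\sum_jf_j\le16t^4,\qquad\dim V_j\le m_jf_j,\qquad m_j>t^6/16 . \tag{A3}
$$

Let $H=\bigcap_jH_j$. Every $\pi_j$ remains surjective on H. To see this, intersect $H_j$ with the other subgroups one at a time. Each step has index at most $8t$, and the image of $\pi_j$ has no proper closed subgroup of so small an index.

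Call a piece *large* if $m_j>t^{16}$. We now construct subgroups of K that permute bases of the large pieces.

### 2. Classical pieces

Let $V_j$ be a large classical piece. Some connected simple normal subgroup S of $H^0=K^0$ maps onto the image of $\pi_j$. Since $\dim S>t^{16}$, all its representations of dimension at most $t^8$ are trivial. Hence S acts trivially on $V_0$, on the alternating pieces, and on the second factor of every tensor piece.

On a classical piece $V_i$, the group $\pi_i(S)$ is normal in a simple group. So S acts there either trivially or as $S_i\otimes1$. In the latter case $E_i$ is equivalent to $E_j$ or its dual, because the rank is large.

Thus S is a vector factor. Its support is a sum of large pieces, and $r_S\le16t^4<m_j$ is the sum of their widths. Put $l=\lfloor m_j/2\rfloor$. The subgroup $\mathfrak S_l\subset\mathrm U(l)\subset S$ permutes an orthonormal basis of the support in at most $3r_S$ natural or one-point orbits.

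### 3. Alternating pieces

Here the difficulty is that $\mathfrak A_m$ is so far only a quotient of H. We need a subgroup. The following fact will be used repeatedly.

**(K)** *Let a compact group map continuously onto $\mathfrak A_s$, with $s\ge70$. Then the kernel of any unitary representation of dimension y, with $y^2\le s$, also maps onto $\mathfrak A_s$.*

If not, the image of the kernel is trivial, and a closed group $B\subset\mathrm U(y)$ has a continuous surjection φ onto $\mathfrak A_s$. Choose $g\notin\ker\varphi$ with $\delta=\|g-1\|$ least, in operator norm. The commutator of g with any of its conjugates lies within $2\delta^2$ of the identity. If $\delta<\frac12$, all these commutators lie in $\ker\varphi$. The conjugates of $\varphi(g)$ then generate a nontrivial abelian normal subgroup, which is impossible.

So representatives of distinct fibers of φ are at distance at least $\frac12$. Comparing volumes of balls in real dimension $2y^2$ gives $s!/2\le5^{2y^2}\le25^s$. This is false for $s\ge70$. (q.e.d.)

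Group the large alternating pieces into classes according to the kernel of $\pi_j$ in H, and fix one class. Automorphisms of $\mathfrak A_m$ are conjugations by permutations. After relabeling, the pieces of the class therefore share one map $\pi:H\to\mathfrak A_m$.

For a piece $V_i$ outside the class, $\ker\pi_i$ maps onto $\mathfrak A_m$, since it and $\ker\pi$ are distinct maximal closed normal subgroups. The intersection of these kernels also maps onto $\mathfrak A_m$. This is because the intersection of two normal subgroups contains their commutator, and $\mathfrak A_m$ is perfect.

On $V_0$ and on the pieces outside the class, this intersection acts by sums of representations of dimension at most $t^8$. Apply (K) to these representations in turn, and then to the factors $F_j$ of the tensor pieces in the class. We obtain a closed subgroup L with $\pi(L)=\mathfrak A_m$. It acts trivially outside the class. On the tensor pieces of the class it acts through π, by copies of the standard representation.

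Let $Y_i$ be the sum of the i-th blocks of all block pieces in the class. Then $\dim Y_i\le t^5$. Put $s=t^{10}$. For a set J of s indices, apply (K) to the preimage in L of the alternating group of J, once for each $Y_i$ with $i\notin J$. It follows that every even permutation of J has a lift in L that acts as the identity on all $Y_i$ with $i\notin J$.

Take $J=\{1,\dots,s\}$ and such a lift g with $\pi(g)1=2$. For each $j>s$, take an s-element set $J_j\ni j$ with $J_j\cap J=\{1\}$. Take such a lift $h_j$ for $J_j$, with $\pi(h_j)1=j$. Define

$$
u_j=g\,h_j\,g^{-1}h_j^{-1}.
$$

Then $\pi(u_j)$ is the three-cycle $(1\,2\,j)$. The only block on which both g and $h_j$ can act nontrivially is $Y_1$, and both move it. Direct substitution therefore gives

$$
u_j:\quad v\mapsto gv\mapsto h_jv\mapsto v\qquad(v\in Y_1),
$$

and shows that $u_j$ is the identity on every block other than $Y_1,Y_2,Y_j$.

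Choose an orthonormal basis of $Y_1$, and transport it to $Y_2$ by g and to $Y_j$ by $h_j$. In these bases all the $u_j$ are permutation matrices. They generate a subgroup of K isomorphic to the alternating group of $\{1,2,s+1,\dots,m\}$. On each piece of the class, this subgroup acts by restriction of copies of the permutation or standard representation of $\mathfrak A_m$. The number of copies is the width.

Inside this subgroup, let $\mathfrak S_l$ act simultaneously on two disjoint sets of $l=\lfloor(m-s+2)/2\rfloor$ indices. The permutation representation restricts to two natural orbits and $m-2l\in\{s-2,s-1\}$ fixed points. The standard representation restricts to the same with one fixed point fewer. So $\mathfrak S_l$ permutes an orthonormal basis of each piece in the class, with at most $s+1$ orbits per unit of width.

### 4. Conclusion

The symmetric groups just constructed have mutually orthogonal supports, so their product is a subgroup of K. It fixes $V_0$ and all pieces that are not large. By (A3),

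$$
\nu(K)\le t^{10}+16t^4\cdot t^{16}\le t^{21}.
$$

This proves (14). Taking $t=\max(t_0,2d_1)$ proves the lower bound in (13).

Let $m_*$ be the largest degree of an alternating piece, or zero if there is none. The large classical pieces contribute only their widths to ρ, and the rest of V contributes at most its dimension. Hence

$$
\rho(K)\le t^{21}+16t^4m_* . \tag{A4}
$$

To prove (8), take $t=\max(t_0,2D_1)$. An alternating piece of degree m contains $m-1$ mutually orthogonal nonzero subspaces invariant under $K^0$. The norms of the projections onto them are independent invariants, so (6) gives $D_1\ge m-1$. This contradicts $m>t^6/16$. Thus $m_*=0$ and $\rho\le t^{21}$.

To prove (16), suppose that $d_n\le q-2$, where $q=\binom{2n}{n}$. Take $t=\max(t_0,2q)$, which depends only on n. Consider an alternating piece of degree m and width f, lying in W. If it is a tensor piece, add one copy of $F_j$ to turn the standard representation into the permutation representation. In either case $H_j$ then acts within $\mathrm U(f)\wr\mathfrak S_m$.

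The singlets of U(f) in one block are even, and their dimension is [5]

$$
M_n(\mathrm U(f))=\prod_{a,b=1}^n\frac{f+a+b-1}{a+b-1}\ge q .
$$

The m-th symmetric power of this space consists of singlets of the wreath product. From (9), (10) and $w\le16t^2m$ we get

$$
\frac{4^{-4nt}}{8t}\binom{m+q-1}{q-1}\le M_n(K,W)\le(32nt^2m+1)^{q-2}.
$$

The left side has degree $q-1$ in m, and the right side has degree $q-2$. So $m_*$ is bounded in terms of n, and by (A4) so is ρ. (q.e.d.)
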